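\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pois}{\mathbf{Pois}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{The Price of Robustness in Shuffle Private Distinct Counting}
\author{Claude}
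\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{shuffle model} of differential privacy, a protocol is \emph{robust} with parameter $\gamma$ if the shuffled messages of any $\gamma$ fraction of its $n$ users are already private. Balcer, Cheu, Joseph, and Mao proved that, for constant $\eps$, robust protocols count distinct elements from a domain of size $k$ with error $\Theta(\sqrt k)$, just as \emph{pan-private} algorithms do. For general $\eps$ and $\gamma=1/3$, their bounds are $\Omega(\sqrt{k/\eps})$ and $O(\sqrt k/\eps^3)$.

We close this gap. If $1/\gamma\ge2$ is a fixed integer and $n$ exceeds $k$ by a logarithmic factor, then the optimal error is
\[
\Theta\left(\min\left\{k,\ \frac{\sqrt k}{(\eps+\sqrt\delta)^{1/\gamma}}\right\}\right)
\]
under both pure and approximate privacy. For every other $\gamma<1$, we prove a lower bound whose exponent is within $1/4$ of $1/\gamma$, and we give a pure protocol whose exponent is strictly below $1/\gamma$. The pan-private exponent is $1$, and it follows that distinct counting separates the two models for every fixed $\gamma<1$.
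\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} limits what a computation reveals about any one of its inputs. How accurate such a computation can be depends on whom the data owners trust. In the central model they hand their data to a curator. Several other models try to approach a curator's accuracy with less trust.

In the shuffle model~\cite{BEM17,CSUZZ19,EFMRTT19}, users send randomized messages through an anonymous channel. Each user is protected by noise that other users supply, so the guarantee may collapse if some of them drop out or collude with the analyzer. Balcer, Cheu, Joseph, and Mao~\cite{BCJM21} therefore introduced \emph{robust} shuffle privacy, which demands $(\eps,\delta)$-differential privacy whenever a $\gamma$ fraction of the users is honest. They related it to pan-privacy~\cite{DNPRY10}, where a streaming algorithm must remain private even if its memory is exposed once. In particular, they showed that both models need error $\Theta(\sqrt k)$ to count distinct elements from a domain of size $k$.

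That statement treats $\eps$ and $\gamma$ as constants. The protocol of~\cite{BCJM21} has error $O(\sqrt k/\eps_0)$, where $\eps_0$ measures privacy when everyone is honest. With a $\gamma$ fraction of honest users, the guarantee weakens to $\eps=O(\eps_0^\gamma/\gamma)$. In terms of the robust parameter $\eps$, the error for fixed $\gamma$ is thus $O(\sqrt k/\eps^{1/\gamma})$. The accompanying lower bound, proved for $\gamma=1/3$, is $\Omega(\sqrt{k/\eps})$. For sums, a constant fraction of dropouts costs only a constant factor in error, so one might expect the exponent $1/\gamma$ to be a defect of this particular protocol. We show that no protocol can do much better.

\subsection{Our Contributions}

Let $m=\min\{n,k\}$, and let $\lambda=\Theta(\eps+\sqrt\delta)$ be the quantity defined in \eqref{eq:lambda}. For $\gamma\in(0,1)$, define
\begin{equation}\label{eq:kappa}
s=\left\lceil\frac1\gamma\right\rceil-1
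\qquad\text{and}\qquad
\kappa=\kappa(\gamma)=s+\frac{\ln(s\gamma)}{\ln(1-\gamma)}.
\end{equation}
The exponent $\kappa$ equals $1/\gamma$ when $1/\gamma$ is an integer. It always exceeds both $1$ and $1/\gamma-1/4$ (Claim~\ref{clm:kappa}). Figure~\ref{fig:results} compares the following results with earlier ones.

\begin{enumerate}
\item Every $(\eps,\delta,\gamma)$-robustly shuffle private protocol has error $\Omega(\min\{k,\sqrt k/\lambda^{\kappa}\})$ once $n\ge k\ln(1/\lambda)$ (Theorem~\ref{thm:lower}). There is no restriction on communication. When $1/\gamma$ is an integer, the bound is tight in $k$, $\eps$, and $\delta$ simultaneously. For smaller $n$, we then determine the error up to a factor $O(\sqrt{\log(1/\lambda)})$ (Corollary~\ref{cor:tight}).

\item Error $O(\sqrt m/\lambda^{1/\gamma})$ is achievable for all $n$ and $k$, including under pure privacy (Theorem~\ref{thm:upper}). If $1/\gamma$ is not an integer, a different noise distribution achieves a strictly smaller power of $1/\eps$ (Theorem~\ref{thm:drift}). Hence, for $\delta\le\eps^2$, the exponent $1/\gamma$ is optimal \emph{if and only if} it is an integer.

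\item The first step of our lower bound also shows that the optimal pan-private error is $\Theta(\min\{m,\sqrt m/\lambda\})$ (Theorem~\ref{thm:pan}). Since $\kappa>1$, this gives a separation of the kind asked for in~\cite[Section 6]{BCJM21}. For example, at $\gamma=1/3$ and $\eps=k^{-1/6}$, pan-private error is $\Theta(k^{2/3})$ while robust shuffle error is $\Theta(k)$ (Corollary~\ref{cor:sep}).
\end{enumerate}

We do not determine the exact exponent when $1/\gamma$ is not an integer.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Privacy type & Earlier lower bound & Earlier upper bound & This work\\ \hline\hline
Pan & $\Omega(\sqrt{k/\eps})$ \cite{BCJM21} & $O(\sqrt k/\eps)$ \cite{DNPRY10} & $\Theta(\sqrt k/\eps)$\\ \hline
Robust, $1/\gamma\in\N$ & $\Omega(\sqrt{k/\eps})$ \cite{BCJM21} * & $O(\sqrt k/\eps^{1/\gamma})$ \cite{BCJM21} & $\Theta(\sqrt k/\eps^{1/\gamma})$\\ \hline
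Robust, $1/\gamma\notin\N$ & $\Omega(\sqrt{k/\eps})$ \cite{BCJM21} * & $O(\sqrt k/\eps^{1/\gamma})$ \cite{BCJM21} & $\Omega(\sqrt k/\eps^{\kappa})$, $O(\sqrt k/\eps^{\kappa'})$\\ \hline
\end{tabular}
\caption{Additive error for distinct elements with fixed $\gamma<1$, large $n$, and small $\delta$. Every entry is capped at $k$, and $\kappa'<1/\gamma$ depends only on $\gamma$. The bound marked * was proved for $\gamma\le1/3$.}
\label{fig:results}
\end{figure}

\subsection{Related Work}

Dwork, Naor, Pitassi, Rothblum, and Yekhanin~\cite{DNPRY10} gave the pan-private $O(\sqrt k/\eps)$ algorithm. Mir, Muthukrishnan, Nikolov, and Wright~\cite{MMNW11} proved an $\Omega(\sqrt k)$ lower bound, which~\cite{BCJM21} strengthened and transferred to the shuffle model. McGregor, Mironov, Pitassi, Reingold, Talwar, and Vadhan~\cite{MMPRTV10} proved a related bound for two parties. Cheu and Ullman~\cite{CU21} obtained further robust shuffle lower bounds by way of pan-privacy. No such reduction can give our bound, because our bound is false for pan-private algorithms.

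Chen, Ghazi, Kumar, and Manurangsi~\cite{CGKM21} count distinct elements with error $\sqrt m\cdot\mathrm{poly}(\log(1/\delta)/\eps)$ using at most one message per user in expectation. Our protocols send polynomially many messages. Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI25} showed that shuffle protocols without robustness can match the utility of the central model, so a lower bound like ours has to use robustness.

Private sketches raise a similar issue. In the constructions of Pagh and Stausholm~\cite{PS21} and of Hehir, Ting, and Cormode~\cite{HTC23}, the signal shrinks geometrically as sketches are merged. Desfontaines, Lochbihler, and Basin~\cite{DLB19} showed that accuracy and privacy conflict under unlimited merging. Kairouz, Oh, and Viswanath~\cite{KOV15} proved that randomized response is optimal for parties who hold one bit each, so that their advantages multiply when they compute a parity. A multiplication of this kind over disjoint groups of users gives the term $s$ in \eqref{eq:kappa}.

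The second term of \eqref{eq:kappa}, which makes the bound tight, needs a new argument that uses overlapping groups. Privacy for a fixed partition is not enough. Two parties who each publish a private random projection of their set~\cite{KKMM13} can estimate the size of the union with error $\tilde O(\sqrt k/\eps)$, whereas robustness with $\gamma=1/2$ forces error $\Omega(\sqrt k/\eps^2)$.

\subsection{Organization}

Section~\ref{sec:prelims} sets up the models. Section~\ref{sec:distinct} gives the upper and lower bounds for robust shuffle privacy, and Section~\ref{sec:pan} treats pan-privacy. Section~\ref{sec:conc} lists open questions. The appendix contains the deferred calculations.

\section{Preliminaries}
\label{sec:prelims}

We write $[k]=\{1,\dots,k\}$, and $\|f\|^2=\E[f^2]$ for a random variable $f$. A \emph{sign} is an element of $\{\pm1\}$. We always assume $n,k\ge2$, $\gamma\in(0,1)$, $0\le\eps\le1$, and $0\le\delta\le1/30$, with $\eps$ and $\delta$ not both zero. Then
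\begin{equation}\label{eq:lambda}
\lambda:=\sqrt{\tanh^2(\eps/2)+\delta}\ \in\ (0,1/2].
\end{equation}
Asymptotic notation hides factors that depend only on $\gamma$.

\subsection{Differential Privacy}

A dataset is a tuple of records. Two datasets of the same length are \emph{neighbors} if they agree in all but at most one position.

\begin{definition}[Differential Privacy \cite{DMNS06}]
A randomized algorithm $\cM$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\cM(\vec x)\in T]\le e^\eps\Pr[\cM(\vec x\,')\in T]+\delta$ for all neighbors $\vec x,\vec x\,'$ and all events $T$. The guarantee is \emph{pure} if $\delta=0$.
\end{definition}

Post-processing preserves this property. Our lower bounds use privacy only through the following standard estimate.

\begin{lemma}\label{lem:bit}
Let $\sigma$ be a uniform sign. Let $\vec x$ be a random dataset in which one record is a function of $\sigma$ and the other records are jointly independent of $\sigma$. If $V$ is the output of an $(\eps,\delta)$-differentially private algorithm on $\vec x$, then $\E[\sigma f(V)]^2\le\lambda^2\|f(V)\|^2$ for every bounded $f$.
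\end{lemma}
\begin{proof}
Let $p_\pm$ be the densities of $V$ given $\sigma=\pm1$, and let $b=\E[\sigma\mid V]=\frac{p_+-p_-}{p_++p_-}$. Put $\theta=\tanh(\eps/2)$, so that $e^\eps=\frac{1+\theta}{1-\theta}$. Privacy, averaged over the other records, gives
\[
\E[(b-\theta)_+]=\frac{1-\theta}2\int(p_+-e^\eps p_-)_+\le\frac{(1-\theta)\delta}2,
\]
and the same holds for $-b$. Since $b^2\le\theta^2+(1+\theta)(|b|-\theta)_+$, we get $\|b\|^2\le\theta^2+\delta$. Now apply Cauchy--Schwarz to $\E[\sigma f(V)]=\E[bf(V)]$.
\end{proof}

\subsection{Pan-privacy}

An online algorithm reads the records in order. It updates a state after each one, possibly at random, and computes its output from the last state. As in~\cite{BCJM21}, we protect individual records against a single intrusion.

\begin{definition}[Pan-privacy \cite{DNPRY10,BCJM21}]
An online algorithm is \emph{$(\eps,\delta)$-pan-private} if, for every $t$, the pair formed by its state after $t$ records and its output is $(\eps,\delta)$-differentially private.
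\end{definition}

\subsection{Shuffle Privacy}

A shuffle protocol for $n$ users consists of a randomizer $\cR$ and an analyzer $\cA$, both of which know $n$ and share public randomness. Each user applies $\cR$ to their record, with independent private coins, and obtains a finite multiset of messages. The \emph{pool} of a set of users is the multiset union of their messages. A shuffled list carries the same information as its multiset, so we let $\cA$ act on the pool of all $n$ users.

\begin{definition}[Robust Shuffle Privacy \cite{BCJM21}]
A protocol for $n$ users is \emph{$(\eps,\delta,\gamma)$-robustly shuffle private} if, for every value of the public randomness and every integer $h\in[\gamma n,n]$, the pool of $h$ users is an $(\eps,\delta)$-differentially private function of their records.
\end{definition}

Accuracy is required only when all users follow the protocol.

\section{Distinct Elements}
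\label{sec:distinct}

For $\vec x\in[k]^n$, let $D(\vec x)=|\{x_1,\dots,x_n\}|$. Note that $D(\vec x)\le m$.

\begin{definition}[Distinct Elements Problem]
An algorithm solves the \emph{$(\alpha,\beta)$-distinct elements problem} if, on each $\vec x\in[k]^n$, its output is within $\alpha$ of $D(\vec x)$ with probability at least $1-\beta$. We say that it \emph{has error $\alpha$} if this holds with $\beta=0.1$.
\end{definition}

\subsection{Upper Bounds for Robust Shuffle Privacy}

Our protocols keep the outline of~\cite{BCJM21}. Each bucket of the domain is represented by a sum in a finite group. Every user adds noise to this sum, and a user whose record lies in the bucket also randomizes it. We choose the buckets by hashing and recover the count by linear counting~\cite{WVT90}. We first analyze this scheme for an arbitrary group and noise distribution, and then choose both.

\subsubsection{The General Protocol}

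Ishai, Kushilevitz, Ostrovsky, and Sahai~\cite{IKOS06} showed how to compute modular sums through a shuffler with statistical security. Pure privacy calls for a multiplicative guarantee instead. That idea is due to Cheu and Yan~\cite{CY21}. For completeness, Appendix~\ref{app:encoder} proves the version we need.

\begin{lemma}\label{lem:encoder}
For every integer $q\ge2$ and all $\eta,\xi\in(0,1]$, there is a randomized map $\cE_q:\Z_q\to\{0,1,2,\dots\}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Pr[\cE_q(u)\not\equiv u\pmod q]\le\xi$ and $\E[\cE_q(u)]=O(q^3n/(\eta\xi))$ for all $u$.
\item Let $h\le n$ and $u_1,\dots,u_h\in\Z_q$. For every integer $c$, the probability that independent encodings of $u_1,\dots,u_h$ add up to $c$ is within a factor $e^\eta$ of the same probability for the $h$ inputs $\sum_iu_i,0,\dots,0$.
\end{enumerate}
\end{lemma}

The protocol is specified by a group $G=\Z_{q_1}\times\dots\times\Z_{q_d}$, a subgroup $G_0$, a noise distribution $\bN$ on $G$, and a decoder $g:G\to\R$. Its public randomness is a uniformly random map $\pi:[k]\to[2m]$. Let $\mu(z)=2m(1-\frac1{2m})^z$, the expected number of empty buckets after hashing $z$ distinct elements. Algorithms~\ref{alg:r} and~\ref{alg:a} give the pseudocode.

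\begin{algorithm}[h]
\caption{Randomizer $\cR$}\label{alg:r}
\KwIn{a record $x\in[k]$ and the hash function $\pi$}
\For{$j\in[2m]$}{
Draw $u\sim\bN$

\lIf{$\pi(x)=j$}{add a uniform element of $G_0$ to $u$}

\lFor{$i\in[d]$}{send $\cE_{q_i}(u_i)$ copies of the message $(j,i)$}
}
\end{algorithm}

\begin{algorithm}[h]
\caption{Analyzer $\cA$}\label{alg:a}
\KwIn{the pool of all users}
\For{$j\in[2m]$}{
Form $y_j\in G$, whose $i$th coordinate is the number of copies of $(j,i)$ modulo $q_i$
}
Set $\hat E\gets\sum_jg(y_j)$

\Return{the $z\in[0,m]$ that minimizes $|\mu(z)-\hat E|$}
\end{algorithm}

Let $\bN_h$ be the law of a sum of $h$ independent draws from $\bN$. Let $\bN_h^+$ be the law of that sum plus an independent uniform element of $G_0$. With $h$ users, these are the laws of the sum in an empty bucket and in an occupied bucket, however many users occupy it.

\begin{lemma}\label{lem:template}
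Let $\beta\in(0,1)$. Suppose that $g$ has mean $1$ under $\bN_n$, mean $0$ under $\bN_n^+$, and variance at most $v$ under both, where $v\ge1$. Suppose also that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\eps>0$, and $|\bN_h-\bN_h^+|\le\tanh(\eps/4)\,\bN_h^+$ pointwise for all $h\ge\gamma n$. In this case set $\eta=\eps/(8d)$.
\item $\delta>0$, and $\|\bN_h-\bN_h^+\|_{\mathrm{TV}}\le\delta/4$ for all $h\ge\gamma n$. In this case set $\eta=\delta/(8d)$.
\end{enumerate}
Then, with $\xi=\beta/(4mnd)$, the protocol $(\cR,\cA)$
\begin{enumerate}[label=\Roman*.]
\item is $(\eps,0,\gamma)$-robustly shuffle private in case (a), and $(0,\delta,\gamma)$-robustly shuffle private in case (b);
\item solves the $(\alpha,\beta)$-distinct elements problem for $\alpha=\min\{m,5\sqrt{mv/\beta}\}$;
\item sends an expected number of messages that is polynomial in $n$, $d$, $\max_iq_i$, $1/\eta$, and $1/\beta$.
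\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Privacy (I)}: Fix $\pi$ and two neighboring datasets of length $h\ge\gamma n$. If the changed record stays in its bucket, the two pools have the same law. So suppose it moves from bucket $j$ to bucket $j'\ne j$. Messages for different buckets are independent, so we may restrict attention to $j$ and $j'$.

The pair of group sums in these buckets has law $\bN_h^+\times\mathbf A'$ on the first dataset and $\mathbf A\times\bN_h^+$ on the second, where $\mathbf A,\mathbf A'\in\{\bN_h,\bN_h^+\}$. In case (a), these laws are within a factor $\frac{1+\tanh(\eps/4)}{1-\tanh(\eps/4)}=e^{\eps/2}$ of each other. In case (b), they are within total variation distance $\delta/2$.

Condition on the users' group elements and apply Lemma~\ref{lem:encoder}(ii) to each of the $2d$ message types. On either dataset, the law of the message counts is within a factor $e^{2d\eta}$ of one fixed post-processing of the pair of sums. In case (a), the overall ratio is at most $e^{\eps/2+4d\eta}=e^\eps$. In case (b), the overall distance is at most $\delta/2+4d\eta=\delta$.

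\underline{Accuracy (II)}: All $2mnd$ encodings are correct except with probability $\beta/2$, so we analyze $\hat E$ as computed from the true sums. Let $E$ be the number of empty buckets and let $D=D(\vec x)$. Given $\pi$, the estimate $\hat E$ has mean $E$ and variance at most $2mv$. Moreover, $E$ has mean $\mu(D)$, and its variance is at most $D/2$ by the Efron--Stein inequality. By Chebyshev's inequality, $|\hat E-\mu(D)|\le\sqrt{5mv/\beta}$ except with probability $\beta/2$.

The value $\mu(z)$ is the projection of $\hat E$ onto an interval that contains $\mu(D)$. On $[0,m]$ we have $|\mu'|\ge(1-\frac1{2m})^m\ge\frac12$. Hence $|z-D|\le2|\hat E-\mu(D)|$. Also, $|z-D|\le m$ always holds.

\underline{Communication (III)}: Each user computes $2md$ encodings, so this follows from Lemma~\ref{lem:encoder}(i).
\end{proof}

\subsubsection{Choosing the Noise}

When $\delta$ is small, we use the noise of~\cite{BCJM21}. When $\delta$ is large, we use the same noise over a larger group.

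\begin{theorem}\label{thm:upper}
For every $\beta\in(0,1)$, some $(\eps,\delta,\gamma)$-robustly shuffle private protocol solves the $(\alpha,\beta)$-distinct elements problem for
\[
\alpha=\min\left\{m,\ 15\sqrt{m/\beta}\cdot(3/\lambda)^{1/\gamma}\right\}.
\]
\end{theorem}
\begin{proof}
Take $G=G_0=\Z_2^d$. For a parameter $b\in(0,1)$, let $\bN$ output $0$ with probability $b^{1/(\gamma n)}$ and a uniform element otherwise. Then $\bN_h^+$ is uniform. For $h\ge\gamma n$, the law $\bN_h$ is a mixture of the uniform law and a point mass at $0$ of weight $b^{h/(\gamma n)}\le b$. With $p=b^{1/\gamma}$, the decoder
\[
g(y)=\frac{\ind{y=0}-2^{-d}}{p(1-2^{-d})}
\]
has the means required by Lemma~\ref{lem:template}.

\underline{Case 1}: $\delta\le\tanh^2(\eps/2)$. Take $d=1$ and $b=\tanh(\eps/4)\ge\frac12\tanh(\eps/2)\ge\lambda/3$. Condition (a) holds, and the variance of $g$ is at most $1/p^2$.

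\underline{Case 2}: $\delta>\tanh^2(\eps/2)$. Take $b=\delta/4\ge(\lambda/3)^2$ and $d=\lceil\log_2(1/p)\rceil$. Condition (b) holds. Since $\Pr[y=0]\le2p$, the variance of $g$ is at most $8/p$.

In both cases, Lemma~\ref{lem:template} applies with $v=8(3/\lambda)^{2/\gamma}$.
\end{proof}

In Case 1, the bias of an empty bucket decays exactly exponentially in the number of users. To do better, we show the analyzer a blurred count of the noise flips modulo $q$. This side information is tuned to be almost useless when the number of users is a multiple of $\gamma n$, and useful in between.

Given an integer $q\ge2$ and a time $z>0$, draw independent $N\sim\Pois(zq/2)$ and $N',N''\sim\Pois(zq^2/2)$. Define
\[
S_z=(-1)^N,\qquad Y_z=N+N'-N''\bmod q,\qquad b_z(y)=\E[S_z\mid Y_z=y].
\]
Appendix~\ref{app:drift} proves the following by Fourier inversion.

\begin{lemma}\label{lem:drift}
If $\tau>1$ is not an integer, then for all large enough $q$, the numbers $a=\max_y|b_1(y)|$ and $a'=\|b_\tau(Y_\tau)\|$ satisfy $0<a<1$ and $a'>a^\tau$.
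\end{lemma}

\begin{theorem}\label{thm:drift}
Suppose $1/\gamma$ is not an integer. There is a $\kappa'<1/\gamma$, depending only on $\gamma$, with the following property. For all $n$, $k$, $\eps>0$, and $\beta\in(0,1)$, some $(\eps,0,\gamma)$-robustly shuffle private protocol solves the $(\alpha,\beta)$-distinct elements problem for $\alpha=O(\sqrt{m/\beta}/\eps^{\kappa'})$.
\end{theorem}
\begin{proof}
Fix $q,a,a'$ as in Lemma~\ref{lem:drift} for $\tau=1/\gamma$, and put $\kappa'=\ln a'/\ln a<\tau$. Let $R$ be the least integer with $a^R\le\tanh(\eps/4)$. Take $G=\Z_2\times\Z_q^R$ and $G_0=\Z_2\times\{0\}$, and write the first coordinate as a sign. To sample from $\bN$, draw $R$ independent copies of $(S_z,Y_z)$ at time $z=1/(\gamma n)$, and output the product of the $R$ signs followed by the $R$ residues.

Independent Poisson variables add, so $\bN_h$ has the same description with $z=h/(\gamma n)$. Given the residues $y_1,\dots,y_R$, the sign has mean $\prod_ib_z(y_i)$ under $\bN_h$ and mean $0$ under $\bN_h^+$. The residues have the same law in both cases.

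\underline{Privacy}: For $z>1$, we can write $(S_z,Y_z)=(S_1S',Y_1+Y')$ with $(S',Y')$ independent of $(S_1,Y_1)$. Hence $b_z(Y_z)=\E[S'b_1(Y_1)\mid Y_z]$, and $|b_z|\le a$ for all $z\ge1$. This gives $|\bN_h-\bN_h^+|\le a^R\,\bN_h^+$ for $h\ge\gamma n$, which implies condition (a) of Lemma~\ref{lem:template}.

\underline{Accuracy}: Use the decoder $g(S,y_1,\dots,y_R)=(a')^{-2R}\,S\prod_ib_\tau(y_i)$. It has mean $1$ under $\bN_n$ and mean $0$ under $\bN_n^+$. Under both laws, its second moment is
\[
v=(a')^{-2R}=(a^{-R})^{2\kappa'}\le\big(a\tanh(\eps/4)\big)^{-2\kappa'}=O(\eps^{-2\kappa'}).\qedhere
\]
\end{proof}

\subsection{Lower Bound for Robust Shuffle Privacy}

We spread each domain element over several users, who hold it or not according to random signs. An accurate count must then correlate with the parities of these signs. We first make this precise. We then bound the correlations using one honest group, and finally using all honest groups at once.

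\subsubsection{From Accuracy to Correlation}

Let $\sigma=(\sigma_1,\dots,\sigma_K)$ consist of $K$ blocks of $w$ signs each, and let $\chi_j$ be the product of the signs in block $j$. An \emph{embedding} is a map $\sigma\mapsto\vec x(\sigma)\in[k]^n$ such that
\[
D(\vec x(\sigma))=D_0+\sum_{j=1}^Kg(\sigma_j)
\]
for a constant $D_0$ and a function $g:\{\pm1\}^w\to\{0,1\}$. Its \emph{gap} is $\Delta=|\E[g(\sigma_1)\chi_1]|$ for uniform $\sigma_1$. A \emph{restriction with free set} $U\subseteq[K]$ is a distribution of $\sigma$ in which the blocks in $U$ are independent and uniform, and the other blocks are fixed.

The derivative bound in the next proof is an argument of Tal, recorded by Agrawal~\cite[Lemma 3.2]{A20}. Girish, Sinha, Tal, and Wu~\cite{GSTW23} take the same route from correlation bounds to a communication lower bound for Hamming distance.

\begin{lemma}\label{lem:coin}
Fix an embedding with gap $\Delta$, and let $\cM$ have error $\alpha$. Suppose that for every test $\psi:\R\to\{\pm1\}$ and every restriction with free set $U$,
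\begin{equation}\label{eq:corr}
\sum_{j\in U}\E\big[\psi(\cM(\vec x(\sigma)))\,\chi_j\big]^2\le\Lambda^2.
\end{equation}
Then $\alpha+2\sqrt K\ge\frac\Delta4\min\{K,\sqrt K/\Lambda\}$.
\end{lemma}
\begin{proof}
Let $\bD_\rho$ be the law of a block with density $1+\rho\chi$ relative to the uniform law, so $\bD_\rho=(1-\rho)\bD_0+\rho\bD_1$. Write $\Psi=\psi(\cM(\vec x(\sigma)))$, and let $F(\rho)$ be its mean when $\sigma\sim\bD_\rho^K$. By the product rule, $F'(\rho)$ is a sum of $K$ terms. The $j$th term is $\E[\Psi\chi_j]$, with block $j$ uniform and the other blocks drawn from $\bD_\rho$.

To sample from $\bD_\rho^K$, place each $j$ in a set $U$ independently with probability $1-\rho$. Then draw the blocks in $U$ from $\bD_0$ and the others from $\bD_1$. In this experiment,
\[
(1-\rho)F'(\rho)=\E\Big[\sum_{j\in U}\Psi\chi_j\Big].
\]
Conditioning on $U$ and on the blocks outside $U$ leaves a restriction. So \eqref{eq:corr} and Cauchy--Schwarz give $|F'(\rho)|\le2\Lambda\sqrt K$ for $\rho\le1/2$. Set $\rho=\frac12\min\{1,1/(\Lambda\sqrt K)\}$. Then $|F(\rho)-F(0)|\le1$ for every test.

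The means of $D$ under $\bD_0^K$ and $\bD_\rho^K$ differ by $\rho\Delta K$. Under either law, $D$ has variance at most $K/4$, so it lies within $2\sqrt K$ of its mean except with probability $1/16$. If $\rho\Delta K>2(\alpha+2\sqrt K)$, then the test that compares the output with the midpoint of the two means errs with probability at most $0.1+1/16<1/4$ under each law. That would give $|F(\rho)-F(0)|>1$. Hence $\alpha+2\sqrt K\ge\rho\Delta K/2$.
\end{proof}

\subsubsection{One Honest Group}

Call an algorithm \emph{$K$-split} if its output is a randomized function of the last $K$ records and of an $(\eps,\delta)$-differentially private summary of the first $n-K$ records. A robustly shuffle private protocol is $K$-split for $K\le(1-\gamma)n$: the summary consists of the public randomness and the pool of the first $n-K$ users.

\begin{lemma}\label{lem:split}
Let $1\le K\le(m-1)/2$. If a $K$-split algorithm has error $\alpha$, then
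\[
\alpha\ge\sqrt K/60\qquad\text{and}\qquad\alpha\ge10^{-3}\min\{K,\sqrt K/\lambda\}.
\]
\end{lemma}
\begin{proof}
Name $2K+1$ domain elements $(j,\pm1)$, for $j\in[K]$, and $\bot$. Use blocks of two signs. Record $j$ is $(j,\sigma_{j,1})$, record $n-K+j$ is $(j,\sigma_{j,2})$, and all other records are $\bot$. Then $D=1+K+\sum_j\ind{\chi_j=-1}$, so this is an embedding with gap $1/2$.

Fix a test $\psi$ and a restriction. Let $V$ be the summary, and let $\phi\in[-1,1]$ be the conditional mean of the test given $V$ and the last $K$ records. For $j\in U$, put $\phi_j=\E[\phi\,\sigma_{j,2}\mid V]$. The signs $(\sigma_{j,2})_{j\in U}$ are orthonormal, and they are independent of $V$ together with the signs $\sigma_{\cdot,1}$. Bessel's inequality gives $\sum_{j\in U}\phi_j^2\le1$. By Lemma~\ref{lem:bit},
\[
\sum_{j\in U}\E[\phi\chi_j]^2=\sum_{j\in U}\E[\sigma_{j,1}\phi_j]^2\le\lambda^2.
\]
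Thus \eqref{eq:corr} holds with $\Lambda=\lambda$.

Now take all blocks uniform, and let $S=\sum_j\chi_j=2+3K-2D$. The algorithm yields an estimate of $S$ with error $2\alpha$. Let $\Psi$ be the sign of this estimate. If $|S|>2\alpha$, then $\E[\Psi S\mid\sigma]\ge0.8|S|$. Otherwise, $\E[\Psi S\mid\sigma]\ge-|S|\ge0.8|S|-3.6\alpha$. Khintchine's inequality~\cite{S76} states that $\E|S|\ge\sqrt{K/2}$. Therefore
\[
0.8\sqrt{K/2}-3.6\alpha\le\E[\Psi S]\le\lambda\sqrt K\le\sqrt K/2,
\]
which gives the first bound. It follows that $\alpha+2\sqrt K\le121\alpha$, so Lemma~\ref{lem:coin} gives the second.
\end{proof}

\subsubsection{All Honest Groups}

In the last proof, the factor $\sqrt K$ came from Bessel's inequality, applied to users who were kept outside the honest group. We call them \emph{probes}. Once the probes are set aside, there is room for only $s$ disjoint honest groups, even when $1/\gamma=s+1$.

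To use the users left over, we track how much of a test's second moment is visible from a random set of users of a given size. Privacy makes this amount grow by a factor $\lambda^{-2}$ whenever the set gains $\gamma n$ users. The amount is also a nonnegative combination of functions that behave like powers of the size. So the growth it must show over the last $\gamma n$ users cannot be finished before the leftover users arrive.

From now on, let $h=\lceil\gamma n\rceil$. Note that $(s+1)h\ge n$.

\begin{lemma}\label{lem:key}
Fix an $(\eps,\delta,\gamma)$-robustly shuffle private protocol and a value of its public randomness. Consider $s+1+M\le n$ users with independent records, where $M\ge sh$ and the record of each user $a\in[s+1]$ is determined by an independent uniform sign $\sigma_a$. Let $p_\ell(i)=\binom i\ell/\binom M\ell$. For every bounded function $f$ of the pool of these users and every integer $0\le L\le M-h$,
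\[
\E[f\sigma_1\cdots\sigma_{s+1}]^2\le\lambda^{2s}\,p_L(sh)\left(1+\frac{\lambda^2}{p_L(M-h)}\right)\|f\|^2.
\]
\end{lemma}
\begin{proof}
Let $O$ be the set of the $M$ users other than $1,\dots,s+1$. Let $\omega_i$ consist of the record, the messages, and the sign (if any) of user $i$. These variables are independent. For $0\le a\le s+1$ and $A\subseteq O$, define
\[
f_{a,A}=\E\big[f\,\sigma_{a+1}\cdots\sigma_{s+1}\ \big|\ \omega_{[a]\cup A}\big].
\]
Let $W_a(i)$ be the average of $\|f_{a,A}\|^2$ over all $A\subseteq O$ of size $i$. The quantity we must bound is $W_0(0)$. By Jensen's inequality, every $W_a(i)$ is at most $\|f\|^2$.

\underline{Step 1: Privacy}. Let $a\le s$, and let $A,H\subseteq O$ be disjoint with $|H|=h$. By the tower rule,
\[
f_{a,A}=\E\big[\sigma_{a+1}f_{a+1,A\cup H}\ \big|\ \omega_{[a]\cup A}\big].
\]
Fix $\omega_{[a]\cup A}$, and let $V$ be the pool of $H\cup\{a+1\}$. The function $f$ depends on these $h+1$ users only through $V$. The same is then true of $f_{a+1,A\cup H}$, since it is obtained by multiplying $f$ by signs of the remaining users and integrating those users out. The pool $V$ is differentially private by robustness. Lemma~\ref{lem:bit} therefore gives
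\[
f_{a,A}^2\le\lambda^2\,\E\big[f_{a+1,A\cup H}^2\ \big|\ \omega_{[a]\cup A}\big].
\]
Take expectations, and average over all disjoint $A$ and $H$ of sizes $i$ and $h$. We obtain $W_a(i)\le\lambda^2W_{a+1}(i+h)$ whenever $i+h\le M$. Applying this $s$ times starting from size $0$, and once at size $M-h$, gives
\begin{equation}\label{eq:two}
W_0(0)\le\lambda^{2s}\,W_s(sh)\qquad\text{and}\qquad W_s(M-h)\le\lambda^2\|f\|^2.
\end{equation}

\underline{Step 2: Decomposition}. We use the Hoeffding--Efron--Stein decomposition~\cite{H48,ES81}. Let $\E_i$ be the operator that integrates out $\omega_i$. These operators are commuting orthogonal projections. Hence the functions
\[
f^T=\prod_{i\in T}(I-\E_i)\prod_{i\in O\setminus T}\E_i\ f_{s,O}\qquad(T\subseteq O)
\]
are orthogonal, and $f_{s,A}=\sum_{T\subseteq A}f^T$. A uniformly random set of size $i$ contains a given set of size $\ell$ with probability $p_\ell(i)$. With $c_\ell=\sum_{|T|=\ell}\|f^T\|^2\ge0$, we thus have
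\[
W_s(i)=\sum_\ell c_\ell\,p_\ell(i)\qquad\text{and}\qquad\sum_\ell c_\ell=W_s(M)\le\|f\|^2.
\]

\underline{Step 3: Interpolation}. Since $M\le(s+1)h$, we have $M-h\le sh$. So the ratio
\[
\frac{p_\ell(sh)}{p_\ell(M-h)}=\prod_{i=0}^{\ell-1}\frac{sh-i}{M-h-i}
\]
is nondecreasing in $\ell$ for $\ell\le L$. Also, $p_\ell(sh)$ is nonincreasing in $\ell$. Splitting the sum for $W_s(sh)$ at $L$ gives
\[
W_s(sh)\le\frac{p_L(sh)}{p_L(M-h)}\sum_{\ell\le L}c_\ell\,p_\ell(M-h)+p_L(sh)\sum_{\ell>L}c_\ell
\le p_L(sh)\left(\frac{W_s(M-h)}{p_L(M-h)}+\|f\|^2\right).
\]
Combining this with both parts of \eqref{eq:two} proves the lemma.
\end{proof}

When $M$ is close to $n$, we have $p_L(M-h)\approx(1-\gamma)^L$ and $p_L(sh)\approx(s\gamma)^L$. We therefore choose
\[
L=\left\lfloor\frac{\ln(\lambda^2)}{\ln(1-\gamma)}\right\rfloor,
\]
which produces the exponent $\kappa$. To keep $M$ close to $n$, we use at most $B$ probes at a time, where $B$ is a positive integer with
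\begin{equation}\label{eq:room}
(L+1)(B+L+2s+2)\le(1-s\gamma)\,n/4.
\end{equation}
Appendix~\ref{app:claims} checks the resulting estimate.

\begin{claim}\label{clm:params}
If \eqref{eq:room} holds and $n-B-s-1\le M\le n$, then $M\ge sh$, $L\le M-h$, and
\[
\lambda^{2s}\,p_L(sh)\left(1+\frac{\lambda^2}{p_L(M-h)}\right)\le7\lambda^{2\kappa}.
\]
\end{claim}

\begin{lemma}\label{lem:explicit}
Let $B$ satisfy \eqref{eq:room}, and let $K$ be a positive integer with $K\le\min\{\frac{k-1}2,\frac{n-1}{s+2},(1-\gamma)n\}$. If an $(\eps,\delta,\gamma)$-robustly shuffle private protocol has error $\alpha$, then
\[
\alpha\ge10^{-4}\cdot2^{-s}\min\left\{K,\ \frac{\sqrt{\min\{K,B\}}}{\lambda^\kappa}\right\}.
\]
\end{lemma}
\begin{proof}
Use $K$ blocks of signs $\sigma_{j,0},\dots,\sigma_{j,s+1}$, and assign one user to each sign. User $(j,a)$ holds $j$ if $\sigma_{j,a}=-1$, and holds $k$ otherwise. There is at least one other user, and all other users hold $k$. Then $D=1+\sum_j\ind{\sigma_j\ne(1,\dots,1)}$, so this is an embedding with gap $2^{-s-2}$.

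We now verify \eqref{eq:corr}. By convexity, we may fix the public randomness. Fix a test and a restriction with free set $U$, and let $\phi\in[-1,1]$ be the conditional mean of the test given the pool of all users.

Take $J\subseteq U$ with $|J|\le B$, and let the probes be the users $(j,0)$ with $j\in J$. For $j\in J$, let $\phi_j$ be the result of integrating all the probes out of $\phi\,\sigma_{j,0}$. Each $\phi_j$ is a function of the pool of the other $n-|J|$ users, and
\[
\E[\phi\chi_j]=\E[\phi_j\,\sigma_{j,1}\cdots\sigma_{j,s+1}].
\]
The probes' signs are orthonormal and independent of the other users, so $\sum_{j\in J}\phi_j^2\le1$ by Bessel's inequality. Under a restriction, the users' records are independent. We may therefore apply Lemma~\ref{lem:key} and Claim~\ref{clm:params} to each $\phi_j$, with $M=n-|J|-s-1$. This gives
\[
\sum_{j\in J}\E[\phi\chi_j]^2\le7\lambda^{2\kappa}\sum_{j\in J}\|\phi_j\|^2\le7\lambda^{2\kappa}.
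\]
At most $\lceil K/B\rceil$ such sets $J$ cover $U$, so \eqref{eq:corr} holds with $\Lambda^2=7\lceil K/B\rceil\lambda^{2\kappa}$.

Finally, $K/\lceil K/B\rceil\ge\frac12\min\{K,B\}$, and the protocol is $K$-split. Lemmas~\ref{lem:split} and~\ref{lem:coin} give
\[
121\alpha\ge\alpha+2\sqrt K\ge2^{-s-4}\min\left\{K,\ \sqrt{\min\{K,B\}/14}\cdot\lambda^{-\kappa}\right\}.
\]
The lemma follows because $121\cdot16\cdot\sqrt{14}<10^4$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is a $c_\gamma>0$ such that every $(\eps,\delta,\gamma)$-robustly shuffle private protocol with error $\alpha$ satisfies
\[
\alpha\ge c_\gamma\min\left\{m,\ \frac1{\lambda^{\kappa(\gamma)}}\sqrt{\min\left\{k,\frac n{\ln(1/\lambda)}\right\}}\right\}.
\]
\end{theorem}
\begin{proof}
First, $\alpha\ge1/2$. Otherwise the output would distinguish $(1,1,\dots,1)$ from $(2,1,\dots,1)$ with probability $0.9$, and Lemma~\ref{lem:bit} would give $0.8\le\lambda$. We may thus assume that $m$ exceeds any constant depending on $\gamma$.

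We may also assume $\lambda\ge1/m$. If not, increase $\delta$ until $\lambda=1/m$. This preserves privacy, and since $\kappa>1$, the claimed bound at $\lambda=1/m$ is already $c_\gamma m$.

Now $L\le2\ln(1/\lambda)/\gamma\le2\ln(n)/\gamma$. For large $n$, the integer $B=\lfloor(1-s\gamma)n/(8(L+1))\rfloor$ is positive, satisfies \eqref{eq:room}, and is $\Omega(n/\ln(1/\lambda))$. The largest $K$ allowed in Lemma~\ref{lem:explicit} is $\Omega(m)$. That lemma then gives the theorem.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} meet when $\kappa=1/\gamma$.

\begin{corollary}\label{cor:tight}
Let $1/\gamma\ge2$ be a fixed integer. If $n\ge k\ln(1/\lambda)$, then the optimal error of an $(\eps,\delta,\gamma)$-robustly shuffle private protocol is
\[
\Theta\left(\min\left\{k,\ \frac{\sqrt k}{(\eps+\sqrt\delta)^{1/\gamma}}\right\}\right).
\]
For arbitrary $n$, the same expression with $m$ in place of $k$ is correct up to a factor $O(\sqrt{\log(1/\lambda)})$.
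\end{corollary}

The lower bound never uses that all users run the same randomizer. It also uses nothing about pools except that they combine by a commutative and associative operation. It therefore applies equally to one round of secure aggregation over any abelian group.

\section{Pan-private Distinct Elements}
\label{sec:pan}

We now give the corresponding bound for pan-privacy. For small $\delta$, the algorithm is that of~\cite{DNPRY10}, run on hashed records.

\begin{theorem}\label{thm:pan}
The optimal error of an $(\eps,\delta)$-pan-private algorithm is $\Theta(\min\{m,\sqrt m/\lambda\})$.
\end{theorem}
\begin{proof}
A pan-private algorithm is $K$-split for every $K$, with its state as the summary. For $m\ge3$, the lower bound is Lemma~\ref{lem:split} with $K=\lfloor(m-1)/2\rfloor$. For $m=2$, use $\alpha\ge1/2$ as in the proof of Theorem~\ref{thm:lower}. Error $m$ is trivial, so for the upper bound we may assume $\lambda\ge1/\sqrt m$.

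\underline{Case 1}: $\delta\le\tanh^2(\eps/2)$. The state holds a random map $\pi:[k]\to[2m]$ and signs $y_1,\dots,y_{2m}$, initially independent with mean $b=\tanh(\eps/2)$. On reading $x$, replace $y_{\pi(x)}$ by a fresh uniform sign. At the end, compute $\hat E=(\sum_jy_j+\mathbf{Lap}(4/\eps))/b$ and finish as in Algorithm~\ref{alg:a}.

If the changed record arrives before the intrusion, the two laws of the exposed state are within a factor $\frac{1+b}{1-b}=e^\eps$, as in Lemma~\ref{lem:template}. The output is a post-processing of that state. If the changed record arrives later, fix $\pi$, the initial signs, and the fresh sign at each position. The exposed states then agree, and the final sums differ by at most $4$, so the Laplace noise gives $\eps$-privacy. Given $\pi$, the estimate $\hat E$ is unbiased for the number of empty buckets. Its variance is at most $(2m+32/\eps^2)/b^2=O(m/\lambda^2)$, so the accuracy analysis of Lemma~\ref{lem:template} applies.

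\underline{Case 2}: $\delta>\tanh^2(\eps/2)$. Mark each domain element independently with probability $\delta/2$. Store the marks and the set of marked elements seen so far, and output $2/\delta$ times the size of this set. Runs on neighboring streams are identical unless one of the two exchanged elements is marked, which has probability at most $\delta$. The output is unbiased, with variance at most $2m/\delta=O(m/\lambda^2)$.
\end{proof}

The two models differ by a power of $k$ if either $\eps$ or $\gamma$ is allowed to shrink.

\begin{corollary}\label{cor:sep}
The following hold for all large $k$.
\begin{enumerate}[label=\Roman*.]
\item Fix $\gamma<1$, and let $\eps=k^{-1/(2\kappa)}$, $\delta\le\eps^2$, and $n\ge k\ln k$. The optimal robust shuffle error is $\Theta(k)$, while the optimal pan-private error is $\Theta(k^{1/2+1/(2\kappa)})$.
\item Let $\eps=1/2$, $\delta\le1/500$, and $n\ge k^2$, and let $1/\gamma$ be an integer between $2$ and $\frac14\log_2k$. With absolute implied constants, the optimal robust shuffle error is $\Omega(2^{1/\gamma}\sqrt k)$ and $O(13^{1/\gamma}\sqrt k)$. It thus reaches $\Omega(k^{3/4})$, while the optimal pan-private error is $\Theta(\sqrt k)$.
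\end{enumerate}
\end{corollary}
\begin{proof}
Part I follows from Theorems~\ref{thm:lower} and~\ref{thm:pan}. In Part II we have $3/13\le\lambda\le1/4$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, increase $\delta$ until $\lambda=1/4$. Then $L\le3/\gamma$ and $1-s\gamma=\gamma$, so Lemma~\ref{lem:explicit} applies with $K=B=\lfloor(k-1)/2\rfloor$. Since $\lambda^{-\kappa}=4^{1/\gamma}\le\sqrt k$, it gives $\alpha=\Omega(2^{1/\gamma}\sqrt k)$.
\end{proof}

\section{Conclusion and Further Questions}
\label{sec:conc}

A pan-private algorithm exposes a summary of one prefix of its input. A robust shuffle protocol must be ready to expose the pool of any large set of users. For distinct elements, this difference changes the exponent of $1/\eps$. Three questions remain.

\begin{enumerate}
\item \emph{What is the exponent when $1/\gamma$ is not an integer?} For small $\delta$, it lies in $[\kappa,1/\gamma)$. At $\gamma=2/3$, this interval is about $[1.37,1.5)$. Theorem~\ref{thm:drift} gains only a very small amount over $1/\gamma$, and we have not tried to optimize it.
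\item \emph{Is the logarithmic loss for small $n$ necessary?} It enters only because our proof handles $O(n/\log(1/\lambda))$ probes at a time.
\item \emph{Which other problems pay a power of $1/\eps$ for robustness?} Lemma~\ref{lem:key} applies to every robust protocol. We used only that the distinct count is a sum of many terms, each correlated with a parity of several users' signs.
\end{enumerate}

\appendix
\section{Appendix}

\subsection{Modular Sums with a Multiplicative Guarantee}
\label{app:encoder}

\begin{proof}[Proof of Lemma~\ref{lem:encoder}]
Set $\ell=\lceil21q^2n/\eta\rceil$ and $\rho=1-\xi/(2\ell)$. For integers $c\ge0$, define
\[
w(c)=\min\{1,c/\ell\},\qquad e_u(c)=q\ind{c\equiv u}-1,\qquad f_u(c)=1+w(c)e_u(c)\in[0,q],
\]
where congruences are modulo $q$. Let $\cE_q(u)$ equal $c$ with probability $\rho^cf_u(c)/Z_u$, where $Z_u$ is the normalizing constant.

The sum of $e_u$ over any interval has absolute value at most $q$. A summable, nonnegative, unimodal sequence $W$ is an integral of the indicators of its superlevel sets, which are intervals. Hence
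\begin{equation}\label{eq:abel}
\Big|\sum_iW(i)e_u(i)\Big|\le q\max_iW(i).
\end{equation}
Below we apply \eqref{eq:abel} only to log-concave sequences, which are unimodal.

\underline{Part (i)}: Taking $W(c)=\rho^cw(c)$ gives $|(1-\rho)Z_u-1|\le q(1-\rho)\le q/\ell$. In particular, $Z_u\ge\frac1{2(1-\rho)}=\ell/\xi$. If $c\not\equiv u$, then $f_u(c)=1-w(c)$, which vanishes for $c\ge\ell$. So the encoding is wrong with probability at most $\ell/Z_u\le\xi$. Its mean is at most $q\sum_cc\rho^c/Z_u\le2q/(1-\rho)=4q\ell/\xi$.

\underline{Part (ii)}: Encodings of $u$ and $u'$ add up to $c$ with probability $\rho^c(f_u*f_{u'})(c)/(Z_uZ_{u'})$. Expanding the definitions shows that
\[
e_u(i)\,e_{u'}(c-i)=e_{u+u'}(c)+q\ind{c\equiv u+u'}\,e_u(i)-e_u(i)-e_{c-u'}(i).
\]
Expand the convolution, and apply \eqref{eq:abel} to $w(i)$ and to $w(i)w(c-i)$ on $0\le i\le c$. Both sequences are bounded by $w(c)$. We get
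\[
\big|(f_u*f_{u'})(c)-T(c)\big|\le(q^2+4q)\,w(c)\le3q^2w(c),
\quad\text{where}\quad
T(c)=\sum_{i=0}^c\big(1+w(i)w(c-i)\,e_{u+u'}(c)\big).
\]
The main term $T(c)$ depends on $u$ and $u'$ only through $u+u'$. It satisfies $T(c)\ge\sum_{i\le c}(1-w(i))\ge\ell w(c)/2$, so the relative error is at most $6q^2/\ell$.

Since $\frac{1+x}{1-x}\le e^{3x}$ on $[0,1/2]$, replacing $(u,u')$ by $(u+u',0)$ changes each probability by a factor of at most
\[
\frac{1+6q^2/\ell}{1-6q^2/\ell}\cdot\left(\frac{1+q/\ell}{1-q/\ell}\right)^2\le e^{21q^2/\ell}\le e^{\eta/n}.
\]
Convolving with the other users' encodings preserves this bound. Fewer than $n$ replacements turn $(u_1,\dots,u_h)$ into $(\sum_iu_i,0,\dots,0)$.
\end{proof}

\subsection{Noise with Side Information}
\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Fix $z\in\{1,\tau\}$. For $y\in\Z_q$, put
\[
P^+(y)=q\Pr[Y_z=y]\qquad\text{and}\qquad P^-(y)=q\,e^{qz}\,\E\big[S_z\ind{Y_z=y}\big],
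\]
so that $e^{qz}b_z=P^-/P^+$. The generating function of the Poisson distribution and Fourier inversion on $\Z_q$ give
\[
P^\pm(y)=\sum_{-q/2<j\le q/2}\exp\Big(\pm\frac{zq}2\big(e^{it_j}-1\big)-zq^2(1-\cos t_j)\Big)\,e^{-it_jy},\qquad t_j=\frac{2\pi j}q.
\]
As $q\to\infty$, the $j$th coefficient tends to $\exp(\pm i\pi jz-2\pi^2j^2z)$. Because $1-\cos t_j\ge8j^2/q^2$, its modulus is at most $\exp(-z(q^2-q/2)(1-\cos t_j))\le e^{-4j^2}$. By dominated convergence, $\max_y|P^\pm(y)-p_z^\pm(y/q)|\to0$, where
\[
p_z^\pm(x)=\sum_{j\in\Z}\exp(\pm i\pi jz-2\pi^2j^2z)\,e^{-2\pi ijx}.
\]
These two functions are real and continuous, and each has integral $1$ over $[0,1]$. Both are at least $1-2\sum_{j\ge1}e^{-2\pi^2j^2}>1/2$.

At $z=1$ the two functions coincide, since $e^{i\pi j}=e^{-i\pi j}$. Hence $e^qa\to1$, and in particular $0<a<1$ for large $q$. At $z=\tau$ their coefficients at $j=1$ differ, since $\tau$ is not an integer. Hence
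\[
(e^{q\tau}a')^2=\frac1q\sum_y\frac{P^-(y)^2}{P^+(y)}\ \longrightarrow\ \int_0^1\frac{(p_\tau^-)^2}{p_\tau^+}=1+\int_0^1\frac{(p_\tau^--p_\tau^+)^2}{p_\tau^+}>1.
\]
It follows that $a'/a^\tau=e^{q\tau}a'/(e^qa)^\tau$ has a limit greater than $1$.
\end{proof}

\subsection{Technical Claims for the Lower Bound}
\label{app:claims}

Let $r=1-s\gamma$. The definition of $s$ gives $0<r\le\min\{\gamma,1-\gamma\}$, and so $s\gamma\ge1/2$.

\begin{proof}[Proof of Claim~\ref{clm:params}]
Put $u=B+L+2s+2$, so that \eqref{eq:room} reads $(L+1)u\le rn/4$. Then
\[
sh\le n-rn+s\le n-B-s-1\le M\qquad\text{and}\qquad M-h-L\ge(1-\gamma)n-u>0.
\]
The choice of $L$ gives $(1-\gamma)^L\ge\lambda^2$. By Bernoulli's inequality,
\[
p_L(M-h)\ge\left(\frac{M-h-L}n\right)^L\ge(1-\gamma)^L\left(1-\frac{Lu}{(1-\gamma)n}\right)\ge\frac34\lambda^2.
\]
Next, $\frac{sh}M\le\frac{sh+n-M}n\le s\gamma+\frac un\le s\gamma\left(1+\frac{2u}n\right)$. The choice of $L$ also gives $(s\gamma)^{L+1}\le\lambda^{2(\kappa-s)}$. Therefore
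\[
p_L(sh)\le\left(\frac{sh}M\right)^L\le(s\gamma)^Le^{2Lu/n}\le2e^{1/4}\lambda^{2(\kappa-s)}.
\]
The claim follows because $2e^{1/4}(1+4/3)<7$.
\end{proof}

\begin{claim}\label{clm:kappa}
For all $\gamma\in(0,1)$, we have $\kappa>1$ and $0\le1/\gamma-\kappa<1/4$. If $1/\gamma$ is an integer, then $\kappa=1/\gamma$.
\end{claim}
\begin{proof}
We have $\kappa>s\ge1$. If $1/\gamma$ is an integer, then $s\gamma=1-\gamma$, and so $\kappa=s+1=1/\gamma$.

In general, put $u=\ln\frac1{1-\gamma}$. Let $X$ equal $-u$ with probability $r/\gamma$ and $0$ otherwise. Then $\E[e^X]=1-r=s\gamma$, so
\[
\frac1\gamma-\kappa=\frac r\gamma+\frac{\ln(s\gamma)}u=\frac{\ln\E[e^X]-\E[X]}u.
\]
By Jensen's inequality and Hoeffding's lemma, this lies in $[0,u/8]$. If $\gamma\le4/5$, then $u/8<1/4$. If $\gamma>4/5$, then $1<\kappa\le1/\gamma<5/4$.
\end{proof}

\end{document}
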